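# Implicit Stochastic Gradient Descent Converges for Every Learning Rate and Batch Size at Nearly Optimal Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit stochastic gradient descent (ISGD) is used to train physics-informed neural networks (PINNs) because it tolerates large learning rates. The convergence theorem of Li, Chen and Huang (2023), however, requires full batches, a learning rate $O(\lambda/N^2)$ and width $\Omega(N^4/\lambda^4)$. Here $N$ is the sample size and $\lambda$ is the least eigenvalue of the limiting Gram matrix. Under the same assumptions, we prove that ISGD converges linearly for every learning rate and every batch size at width $\tilde O(N^2/\lambda^2)$. This width is optimal up to logarithms in the worst case, since narrower networks may be unable to fit the data at all. For analytic PINNs in fixed dimension, with uniform initialization and data of bounded kernel norm, we reduce the width to a polylogarithm of $N/\lambda$.

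## 1 Introduction

Gradient descent (GD) is the explicit Euler scheme for the gradient flow of a loss $L$. Its learning rate is limited by the largest curvature of $L$, which is costly when the flow is stiff. The implicit scheme evaluates the gradient at the new iterate. With a mini-batch loss $\hat L_n$, it reads
$$W_{n+1}=W_n-\alpha\nabla\hat L_n(W_{n+1}).\tag{1}$$
This is ISGD. Its full-batch version is implicit gradient descent (IGD).

Li, Chen and Huang (2023) proposed (1) for PINNs and observed that it is insensitive to the learning rate and the batch size. For IGD on a two-layer network with quadratic loss, they proved $L(W_n)\le(1+\alpha\lambda/2)^{-n}L(W_0)$ when the width $m$ and the learning rate satisfy
$$m\gtrsim\max\Big\{\frac{N^2}{\lambda^2}\log\frac{2N}{\delta},\ \frac{N^4}{\lambda^4}\Big\},\qquad \alpha\lesssim\frac{\lambda}{N^2}.$$
Here $\delta$ is the failure probability. The theorem leaves out mini-batches, large steps and the PINN loss. We treat all three, and we determine the worst-case width.

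### 1.1 Contributions

- We prove linear convergence of ISGD at width $\tilde O(N^2/\lambda^2)$, uniformly in the learning rate and the batch size (Theorem 1). The rate is governed by the same quantity as in the linear model.
- We construct activations and data that satisfy all the assumptions of Li, Chen and Huang, and for which fitting the data requires width $\Omega(N^2/(\lambda^2\log^2 2N))$ (Theorem 2).
- For analytic PINNs with uniform initialization, we obtain zero loss at a width that is polynomial in the kernel norm of the data and in $\log(N/\lambda)$ (Theorem 3). For a class of Poisson and Helmholtz problems this width is polynomial in $N$, although $1/\lambda$ is not (Corollary 1).

### 1.2 Related Work

**Gradient descent.** The theorem above adapts the Gram matrix analysis of Du et al. (2019). Oymak and Soltanolkotabi (2020) reached width of order $N^2/\lambda^2$ for explicit GD with smooth activations. Their stochastic result uses a step proportional to $\lambda$ and has a rate quadratic in $\lambda$. Liu et al. (2023) obtained a rate linear in $\lambda$ for explicit SGD with bounded steps. Their requirement on the Lipschitz constant of the Jacobian is stricter than ours by the square root of the condition number, up to logarithms. Munteanu et al. (2022) gave lower bounds on the width of ReLU networks in terms of a margin.

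**Implicit methods.** Stability of ISGD is known for generalized linear models (Toulis and Airoldi 2017) and convex losses (Asi and Duchi 2019). As $\alpha\to\infty$, ISGD becomes a randomized block projection method, and our rate parameter becomes that of Gower and Richtárik (2015). Analyses of nonlinear projection methods commonly assume a tangential cone condition (Zhang, Li and Tang 2022), which we do not need.

Our proof borrows affine-invariant coordinates from the theory of Newton's method (Deuflhard and Heindl 1979) and a comparison inequality from implicit online learning (Kulis and Bartlett 2010). It combines them by the bisection argument behind the sewing lemma (Gubinelli 2004; Feyel and de La Pradelle 2006). The full-batch case is much easier, and follows from a standard finite-length argument (compare Attouch and Bolte 2009).

**PINNs.** The closest sequel to Li, Chen and Huang is Xu et al. (2024). They allow any learning rate for full-batch IGD, at a width that is at least quartic in $1/\lambda$ and grows with the learning rate. Jin and Wu (2025) treat explicit SGD with small steps. The kernel norm in Theorem 3 was used by Arora et al. (2019), at widths polynomial in $1/\lambda$. Ji and Telgarsky (2020) obtained polylogarithmic width for classification with a margin. Our use of polynomial inequalities follows the sampling theory of least squares (Cohen, Davenport and Leviatan 2013).

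### 1.3 Organization of the paper

Section 2 describes the method and computes its rate on a linear model. Section 3 states the theorems, and Section 4 applies them to two differential equations. Section 5 concludes. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Networks and loss functions

Consider the network
$$u(W,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^Tx),\qquad W=(w_1,\dots,w_m)\in\mathbb R^{md}.$$
The $a_r$ are independent uniform signs and are not trained. The initial weights $w_r$ are i.i.d. and independent of the signs. Our losses have the form
$$L(W)=\tfrac12\|\mathbf e(W)\|^2,\qquad \mathbf e(W)=\frac1{\sqrt m}\sum_{r=1}^m a_rf(w_r)-y,$$
with $f:\mathbb R^d\to\mathbb R^N$ and $y\in\mathbb R^N$. In regression, $f_i(w)=\sigma(w^Tx_i)$. In a PINN for a linear equation, $f_i(w)$ is the differential or boundary operator applied to $\sigma(w^Tx)$ at the $i$-th collocation point.

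The limiting Gram matrix is
$$H=\mathbb E\big[Df(w)Df(w)^T\big],$$
where $w$ has the initial distribution. Write $\lambda$ and $\lambda_{\max}$ for its extreme eigenvalues, and let $h=\max_iH_{ii}$. Norms are Euclidean or operator norms.

### 2.2 The implicit step

The batches $S_0,S_1,\dots$ are independent uniform $b$-element subsets of $[N]$, independent of the initialization. Put $\hat L_n=\frac N{2b}\sum_{i\in S_n}\mathbf e_i^2$. As in Li, Chen and Huang, we solve (1) through its proximal form
$$W_{n+1}\in\arg\min_W\ \tfrac12\|W-W_n\|^2+\alpha\hat L_n(W).\tag{2}$$
Minimizers exist and satisfy (1). Ties are broken by any fixed measurable rule.

Suppose $\lambda>0$, and let $I_S$ be the coordinate projection onto $S$. Define
$$z(W)=H^{-1/2}\mathbf e(W),\qquad M_n=\frac{\alpha N}{b}H^{1/2}I_{S_n}H^{1/2},\qquad \Pi_n=M_n(I+M_n)^{-1}.$$
Then (2) becomes
$$W_{n+1}\in\arg\min_W\ \|W-W_n\|^2+z(W)^TM_nz(W).\tag{3}$$
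We abbreviate $z_n=z(W_n)$.

### 2.3 The linear model as a benchmark

If $\mathbf e$ is affine with Gram matrix $H$, then $z_{n+1}=(I-\Pi_n)z_n$. The slowest mode of $\mathbb Ez_n$ therefore decays exactly like $(1-p)^n$, where
$$p=\lambda_{\min}(\mathbb E\Pi_0).$$
This quantity satisfies
$$p\ \ge\ \frac{\alpha\lambda}{1+\alpha(\lambda_{\max}+Nh/b)}.\tag{4}$$
Indeed, $\mathbb EM_0=\alpha H$. The bound $\mathbb E[I_SHI_S]\preceq(b/N)^2H+(b/N)hI$ gives $\mathbb EM_0^2\preceq\alpha^2(\lambda_{\max}+Nh/b)H$. Now take expectations in $\Pi_0\succeq2tM_0-t^2(M_0+M_0^2)$ and optimize over the scalar $t$.

Also $\|M_n\|\le\operatorname{tr}M_n\le\alpha Nh$, so $\Pi_n\succeq M_n/(1+\alpha Nh)$. Hence, for all $\alpha$ and $b$,
$$\|\Pi_n\|\le q:=\frac{\alpha Nh}{1+\alpha Nh},\qquad \frac qp\le\frac{Nh}{\lambda}.\tag{5}$$

The linear model also shows why mini-batches need a different proof. Take $H=I$, $b=1$ and $\alpha\to\infty$. Each step erases one coordinate of $z$, so the trajectory can have length $\sqrt N\|z_0\|$ while staying within distance $\|z_0\|$ of its start. Bounding displacement by length, as in the full-batch analysis, would lose a polynomial factor in the width.

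## 3 Training dynamics analysis of IGD/ISGD

Throughout, $\delta\in(0,1/2)$ and
$$\Lambda=\log\Big(e+\frac N{\lambda\delta}\Big).$$
The positive constants $c,C$ may change from line to line. They depend only on the constants in the assumptions, and never on $m,N,\lambda,\alpha,b$ or $\delta$.

**Quadratic loss.** Let $f_i(w)=\sigma(w^Tx_i)$ and initialize $w_r\sim\mathcal N(0,I)$.

**Assumption 1.** The functions $\sigma$ and $\sigma'$ are $C$-Lipschitz, and $|\sigma(0)|,\|x_i\|,|y_i|\le C$.

**Assumption 2.** $\lambda>0$.

Li, Chen and Huang assume that $\sigma$ is analytic and not a polynomial, and that no two inputs are parallel. These conditions serve to guarantee Assumption 2 (their Lemma 1).

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\alpha>0$ be arbitrary.*

*(i) Let $1\le b\le N$ and $m\ge CN^2\lambda^{-2}\Lambda^5$. With probability at least $1-\delta$, the ISGD iterates converge to a zero of $L$, and*
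$$L(W_n)\le\frac{C\lambda_{\max}}{\delta\lambda}\,e^{-cpn}L(W_0)\qquad\text{for all }n\ge0.\tag{6}$$

*(ii) Let $b=N$ and $m\ge CN^2\lambda^{-2}\log(2/\delta)$. With probability at least $1-\delta$,*
$$L(W_n)\le(1+\alpha\lambda/2)^{-2n}L(W_0)\qquad\text{for all }n\ge0.$$

The next theorem shows that neither exponent in $N^2/\lambda^2$ can be lowered, whatever algorithm trains the first layer.

**Theorem 2.** *For every $N\ge1$ and $0<\varepsilon\le cN^{-5}$, there are an entire non-polynomial activation and $N$ pairwise non-parallel inputs in $\mathbb R^2$, with labels $y_i=1$, that have the following properties. Assumption 1 holds with an absolute constant, and*
$$c\varepsilon/\log(2N)\le\lambda\le C\varepsilon.$$
*Moreover, for every choice of the signs $a_r$,*
$$m\le\frac{cN^2}{\lambda^2\log^2(2N)}\quad\Longrightarrow\quad\inf_WL(W)\ge\frac N8.$$

The activation here depends on $N$ and $\varepsilon$. A fixed activation and regular data can allow a much smaller width, as we show next.

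**PINN loss.** We now fix $d$ and initialize $w_r$ uniformly on $[-1,1]^d$. The matrix $H$ refers to this distribution.

**Assumption 3.** Each $f_i$ vanishes at $0$ and extends holomorphically to a fixed complex neighborhood of $[-2,2]^d$, on which $|f_i|\le C$.

This holds for $\sigma=\tanh$ or $\sin$, bounded collocation points, and linear operators of fixed order with bounded coefficients. Constants may now depend on $d$ and on the neighborhood.

**Theorem 3.** *Let Assumptions 2 and 3 hold, and put $\Gamma=(y^TH^{-1}y)^{1/2}$. Let $\alpha>0$, $1\le b\le N$ and*
$$m\ge C(1+\Gamma)^4\Lambda^{6d+14}.$$
*With probability at least $1-\delta$, the ISGD equations (1) have a solution sequence that converges to a zero of $L$ and satisfies (6).*

The sequence is obtained by running (2) with the weights smoothly clipped just outside the cube. We prove that the clipping is inactive at every iterate. Its only role is to select a solution of (1).

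## 4 Application to the Poisson and Helmholtz equations

Consider the Dirichlet problem for $\Delta+k^2$ on a domain in $[0,1]^{d-1}$, with $d\ge2$ and $k\ge0$ fixed. Take $\sigma=\tanh$ and collocation points $t_1,\dots,t_N$. Write $x=(t,1)$ and $w=(\omega,\omega_0)$. Then
$$f_i(w)=\begin{cases}\|\omega\|^2\sigma''(w^Tx_i)+k^2\sigma(w^Tx_i)&\text{at interior points},\\ \sigma(w^Tx_i)&\text{at boundary points}.\end{cases}$$

**Corollary 1.** *Suppose the collocation points have pairwise distances at least $s\in(0,1]$. Suppose the data come from a solution $u^*(t)=\int\sigma(w^Tx)\,d\mu(w)$, where $\mu$ is a signed measure on $[-1,1]^d$ of total variation at most $C$. Then $\lambda>0$, and the conclusion of Theorem 3 holds whenever*
$$m\ge C\big(N\log(2N/s)+\log(1/\delta)\big)^{10d+14}.$$
*At the same time, $N/\lambda\ge c\exp(cN^{1/(2d)})$.*

In this setting, any width requirement that is a positive power of $N/\lambda$ is superpolynomial in $N$.

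## 5 Conclusion

A single width of order $N^2/\lambda^2$, up to logarithms, suffices for ISGD at all learning rates and batch sizes. It is also necessary in the worst case over the admissible activations and data. For analytic PINNs with uniform initialization and regular data, the dependence on $1/\lambda$ becomes polylogarithmic. These results concern the training loss and exact implicit steps. They do not bound the cost of the inner solver.

## Appendix A. Proof of Theorem 1

We divide the trajectory into epochs, in each of which $\|z_n\|$ is halved. Within an epoch, the nonlinear error is bounded by the squared displacements over dyadic time windows. After averaging over the position of the window, each time scale is controlled by the total dissipation. By (5), only logarithmically many scales matter. The outcome is the following statement, whose constants are absolute.

**Proposition 1.** *Let $z$ be a map from a Euclidean space to $\mathbb R^N$ with $\beta$-Lipschitz derivative $A$. Suppose the eigenvalues of $A(W_0)A(W_0)^T$ lie in $[9/16,25/16]$. Run (3) with i.i.d. positive semidefinite matrices $M_n$ such that $p=\lambda_{\min}(\mathbb E\Pi_0)>0$ and $\|\Pi_n\|\le q\le1$. Put*
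$$B=A^T(AA^T)^{-1},\qquad R=\|z_0\|,\qquad \Lambda_*=\log\frac{eq}{p\delta}.$$
*If $\beta R\Lambda_*^2\le c$, then with probability at least $1-\delta$ the iterates converge and, for all $n$,*
$$\|W_n-W_0\|\le10R,\qquad \|z_n\|^2\le C\delta^{-1}e^{-cpn}R^2,\tag{7}$$
$$\|W_n-W_0-B(W_0)(z_n-z_0)\|\le C\beta R^2\Lambda_*^2.\tag{8}$$

*Proof of Theorem 1.* By Lemma 2 below, with probability at least $1-2\delta/3$ the spectral hypothesis of Proposition 1 holds and
$$\beta R\le\frac{\beta\|\mathbf e(W_0)\|}{\sqrt\lambda}\le\frac{CN}{\lambda}\sqrt{\frac{\log(2/\delta)}m}.\tag{9}$$

(i) We have $\lambda\le h\le C$. Hence $\log(2/\delta)\le C\Lambda$, and (5) gives $\Lambda_*\le C\Lambda$. By (9) and the width condition, Proposition 1 applies with $\delta/3$. Now (6) follows from (7), because $2L(W_n)\le\lambda_{\max}\|z_n\|^2$ and $\lambda R^2\le2L(W_0)$.

(ii) Put $\mu=\lambda/2$, $J=D\mathbf e=H^{1/2}A$ and $E_n=\|\mathbf e(W_n)\|$. On the ball of radius $1/(25\beta)$ about $W_0$ we have $AA^T\succeq(0.71)^2I$, and so $JJ^T\succeq\mu I$. By (9), this radius is at least $3E_0/\sqrt\mu$. We prove by induction that
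$$\|W_n-W_0\|\le3(E_0-E_n)/\sqrt\mu.$$

Starting from $W_n$, solve $\dot W=-J^T(JJ^T)^{-1}\mathbf e(W_n)$ for $t\in[0,1]$. The speed is at most $E_n/\sqrt\mu$, so the curve stays in the ball. Its residual at time $t$ is $(1-t)\mathbf e(W_n)$. Write $\Delta=W_{n+1}-W_n$. Comparing the minimizer in (2) with the points of this curve gives
$$\|\Delta\|^2+\alpha E_{n+1}^2\le\min_{0\le t\le1}\Big(\frac{t^2}\mu+\alpha(1-t)^2\Big)E_n^2=\frac{\alpha E_n^2}{1+\alpha\mu}.$$
Thus $\|\Delta\|\le E_n/\sqrt\mu$, and $W_{n+1}$ lies in the ball. Equation (1) then gives $\|\Delta\|\ge\alpha\sqrt\mu E_{n+1}$. Substituting this in the last display yields $E_{n+1}\le E_n/(1+\alpha\mu)$, which is the claimed rate.

To close the induction we need $\|\Delta\|\le3(E_n-E_{n+1})/\sqrt\mu$. If $E_{n+1}\le E_n/2$, this follows from $\|\Delta\|\le E_n/\sqrt\mu$. Otherwise, divide $\|\Delta\|^2\le\alpha(E_n^2-E_{n+1}^2)$ by $\|\Delta\|\ge\alpha\sqrt\mu E_{n+1}$. ∎

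### A.1 Lemmas for the proof of Theorem 1

We begin with two standard concentration bounds.

**Lemma 1.** *(a) Take $m$ independent positive semidefinite $N\times N$ matrices with mean $I$ and norm at most $\kappa$. If $m\ge C\kappa\log(2N/\delta)$, their average has spectrum in $[9/16,25/16]$ with probability at least $1-\delta$.*

*(b) Let $\xi_n\in[0,\kappa]$ be $\mathcal F_{n+1}$-measurable for a filtration $(\mathcal F_n)$, and let $\bar\xi_n=\mathbb E[\xi_n\mid\mathcal F_n]$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $\nu$:*
$$\sum_{n<\nu}\xi_n\le2\sum_{n<\nu}\bar\xi_n+\kappa\log\frac1\delta,\qquad \sum_{n<\nu}\bar\xi_n\le2\sum_{n<\nu}\xi_n+2\kappa\log\frac1\delta.$$

*Proof.* Part (a) is the matrix Chernoff inequality (Tropp 2012, Theorem 1.1). For (b), scale to $\kappa=1$. Convexity gives $\mathbb E[e^{\xi_n}\mid\mathcal F_n]\le e^{2\bar\xi_n}$ and $\mathbb E[e^{-\xi_n}\mid\mathcal F_n]\le e^{-\bar\xi_n/2}$. Apply the maximal inequality to the two resulting nonnegative supermartingales. ∎

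**Lemma 2.** *In the setting of Theorem 1, $A=Dz$ is $\beta$-Lipschitz with $\beta=C\sqrt{N/(m\lambda)}$. With probability at least $1-2\delta/3$, the spectrum of $A(W_0)A(W_0)^T$ lies in $[9/16,25/16]$ and $\|\mathbf e(W_0)\|\le C\sqrt{N\log(2/\delta)}$.*

*Proof.* Both the norm and the Lipschitz constant of $Df$ are at most $C\sqrt N$. Since
$$A(W)=m^{-1/2}H^{-1/2}\big[a_1Df(w_1),\dots,a_mDf(w_m)\big],$$
the Lipschitz bound follows. The spectral bound is Lemma 1(a) with $\kappa=CN/\lambda$. Its width condition holds because $N/\lambda\ge cN$.

Fix the signs. The vector $m^{-1/2}\sum_ra_r(f(w_r)-\mathbb Ef)$ has second moment at most $CN$, and its norm is a $C\sqrt N$-Lipschitz function of $W_0$. Gaussian concentration bounds this norm by $C\sqrt{N\log(2/\delta)}$. The rest of $\mathbf e(W_0)$ is $(m^{-1/2}\sum_ra_r)\mathbb Ef-y$. It obeys the same bound by Hoeffding's inequality, since $\|\mathbb Ef\|,\|y\|\le C\sqrt N$. ∎

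The remaining lemmas are in the setting of Proposition 1. Denote the original initial point by $W^\circ$, and let $\mathcal B$ be the closed ball of radius $1/(4\beta)$ about it. On $\mathcal B$, the $N$ singular values of $A$ lie in $[1/2,3/2]$. Hence $\|B\|\le2$ there, and $B$ is $C\beta$-Lipschitz. Write $A_n=A(W_n)$, $B_n=B(W_n)$ and
$$\Delta_n=W_{n+1}-W_n,\qquad \zeta_n=M_nz_{n+1},\qquad g_n=z_{n+1}^T(M_n+M_n^2)z_{n+1}.$$
We call $g_n$ the dissipation of step $n$. Stationarity in (3) reads
$$\Delta_n=-A_{n+1}^T\zeta_n.\tag{10}$$

**Lemma 3 (one step).** *Suppose $\|W_n-W^\circ\|\le1/(8\beta)$ and $\beta\|z_n\|\le1/16$. Then $\|\Delta_n\|\le2\|z_n\|$ and $W_{n+1}\in\mathcal B$. Moreover, for all $v\in\mathbb R^N$,*
$$\|\Delta_n\|^2\le3qg_n,\qquad \langle\zeta_n,v\rangle^2\le g_n\,v^T\Pi_nv,\tag{11}$$
$$z_n^T\Pi_nz_n\le7g_n,\qquad \langle\zeta_n,z_n+z_{n+1}\rangle\ge g_n/8.\tag{12}$$

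*Proof.* The solution of $\dot W=-B(W)z_n$ starting at $W_n$ has speed at most $2\|z_n\|$. It stays in $\mathcal B$ and reaches a zero of $z$ at time $1$. Comparison with this zero in (3) gives $\|\Delta_n\|\le2\|z_n\|$, so $W_{n+1}\in\mathcal B$. By (10),
$$\tfrac12\|\zeta_n\|\le\|\Delta_n\|\le\tfrac32\|\zeta_n\|.$$
Both bounds in (11) follow from $\zeta_n=\Pi_n^{1/2}(M_n+M_n^2)^{1/2}z_{n+1}$.

Note that $g_n=\langle\zeta_n,z_{n+1}\rangle+\|\zeta_n\|^2$, with both terms nonnegative. Since $\Pi_n\preceq M_n$ and $\Pi_n\preceq I$,
$$\|\Pi_n^{1/2}z_n\|\le\langle\zeta_n,z_{n+1}\rangle^{1/2}+\|z_n-z_{n+1}\|\le\langle\zeta_n,z_{n+1}\rangle^{1/2}+\tfrac94\|\zeta_n\|.$$
Cauchy–Schwarz gives the first bound in (12).

Finally, Taylor's formula at $W_{n+1}$, equation (10) and $\|\zeta_n\|\le4\|z_n\|$ give
$$\langle\zeta_n,z_n-z_{n+1}\rangle\ge\big(1-\tfrac12\beta\|\zeta_n\|\big)\|\Delta_n\|^2\ge\tfrac18\|\zeta_n\|^2.$$
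Adding $2\langle\zeta_n,z_{n+1}\rangle$ gives the second bound in (12). ∎

For an integer interval $[s,t]$ whose length is a power of two, define
$$Q(s,t)=\sum_{[s',t']}\|W_{t'}-W_{s'}\|^2.$$
The sum runs over $[s,t]$ and all intervals obtained from it by repeated bisection, down to length one.

**Lemma 4 (bisection).** *Let $(W_n,\zeta_n)$ be any sequence satisfying (10), with $W_n\in\mathcal B$ and $\|z_n\|\le36\rho$. For $\|v\|\le36\rho$, put*
$$\Xi_{s,t}=W_t-W_s-B_s(z_t-z_s),$$
$$F_{s,t}=\sum_{n=s}^{t-1}\langle\zeta_n,z_n+z_{n+1}-2v\rangle+\|B_s(z_t-v)\|^2-\|B_s(z_s-v)\|^2.$$
*If $t-s$ is a power of two, then $\|\Xi_{s,t}\|\le C\beta Q(s,t)$ and $|F_{s,t}|\le C\beta\rho\,Q(s,t)$.*

*Proof.* By (10), $B_{n+1}A_{n+1}\Delta_n=\Delta_n$ and $B_{n+1}^T\Delta_n=-\zeta_n$. Taylor's formula and the Lipschitz bound on $B$ therefore give
$$B_n(z_{n+1}-z_n)=\Delta_n+O(\beta\|\Delta_n\|^2),$$
$$B_n^TB_n(z_{n+1}-z_n)=-\zeta_n+O(\beta\|\Delta_n\|^2).$$
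The first identity bounds $\Xi_{n,n+1}$. Pairing the second with $z_n+z_{n+1}-2v$ bounds $F_{n,n+1}$.

For a longer interval with midpoint $u$,
$$\Xi_{s,t}-\Xi_{s,u}-\Xi_{u,t}=(B_u-B_s)(z_t-z_u),$$
$$F_{s,t}-F_{s,u}-F_{u,t}=\big\langle(B_s^TB_s-B_u^TB_u)(z_t-z_u),\ z_t+z_u-2v\big\rangle.$$
These are bounded by $\|W_u-W_s\|^2+\|W_t-W_u\|^2$ times $C\beta$ and $C\beta\rho$, respectively. Sum over the bisection tree. ∎

Put $\theta_n=z_n^T\Pi_nz_n/\|z_n\|^2$, with $\theta_n=1$ if $z_n=0$. In the next lemma, time is counted from the start of an epoch.

**Lemma 5 (one epoch).** *Start (3) at a point $W_0$ with $\|W_0-W^\circ\|\le1/(16\beta)$ and $\|z_0\|\le\rho$, where $\rho>0$ and $\beta\rho\Lambda_*^2\le c$. With probability at least $1-\delta$, the first time $\tau$ at which $\|z_\tau\|\le\rho/2$ is finite, $\sum_{n<\tau}\theta_n\le2240$, and for all $\nu\le\tau$,*
$$\|W_\nu-W_0\|\le5\rho,\qquad \|W_\nu-W_0-B_0(z_\nu-z_0)\|\le C\beta\rho^2\Lambda_*^2.$$

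*Proof.* Let $T$ be the smallest power of two with $T\ge6000\Lambda_*/p$. For now, let $\tau$ be the first $n$ at which
$$\|z_n\|\le\rho/2,\qquad\text{or}\qquad\|W_n-W_0\|>5\rho,\qquad\text{or}\qquad n=T.$$
We will exclude the last two alternatives. For $n<\tau$ we have $\|z_n\|\le9\rho$, and Lemma 3 applies. Hence, for $n\le\tau$, we have $W_n\in\mathcal B$, $\|W_n-W_0\|\le23\rho$ and $\|z_n\|\le36\rho$.

*Step 1: concentration.* Let $P=\mathbb E\Pi_0$. For $\nu\le\tau$, define
$$G=\sum_{n<\nu}g_n,\qquad Y=\sum_{n<\nu}z_n^TPz_n,\qquad X_\ell=\sum_{n<\nu}2^{-\ell}\sum_{\substack{0\le s\le n\\ s>n-2^\ell}}z_s^T\Pi_nz_s.$$
The $n$-th term of $X_\ell$, set to zero for $n\ge\tau$, lies in $[0,81\rho^2]$. Its conditional mean given $M_0,\dots,M_{n-1}$ is obtained by replacing $\Pi_n$ with $P$. These conditional means sum to at most $Y$, and to exactly $Y$ when $\ell=0$.

Call $\ell$ *large* if $1/q<2^\ell\le2T$. There are at most $C\Lambda_*$ large indices. By Lemma 1(b), a union bound and (12), with probability at least $1-\delta$,
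$$Y\le14G+162\rho^2\Lambda_*,\qquad X_\ell\le2Y+C\rho^2\Lambda_*\tag{13}$$
for all $\nu\le\tau$ and all large $\ell$. The rest of the proof is deterministic on this event.

*Step 2: displacement at each scale.* Fix $\nu\le\tau$. Extend $W_0,\dots,W_\nu$ to all integer times by keeping it constant before $0$ and after $\nu$. Set $\zeta_n=0$ and $g_n=0$ for $n\notin[0,\nu)$. The extended path satisfies the hypotheses of Lemma 4. Define the finite quantities
$$V_\ell=2^{-\ell}\sum_{s\in\mathbb Z}\|W_{s+2^\ell}-W_s\|^2,\qquad V=\sum_{1\le2^\ell\le2T}V_\ell.$$
A bisection tree of length $2^\ell$ contains $2^{\ell-j}$ intervals of length $2^j$. Therefore
$$2^{-\ell}\sum_{s\in\mathbb Z}Q(s,s+2^\ell)=\sum_{j=0}^\ell V_j\le V\qquad(2^\ell\le2T).\tag{14}$$

Cauchy–Schwarz and (11) give $V_\ell\le2^\ell\sum_n\|\Delta_n\|^2\le3\cdot2^\ell qG$. So the scales with $2^\ell\le1/q$ contribute at most $6G$ to $V$.

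Now let $\ell$ be large, $s\ge0$ and $t=s+2^\ell$. For $0\le n<\nu$, (11) and (12) give
$$2\langle\zeta_n,z_s\rangle-\langle\zeta_n,z_n+z_{n+1}\rangle\le2\sqrt{g_n\,z_s^T\Pi_nz_s}-g_n/8\le8z_s^T\Pi_nz_s.$$
Lemma 4 with $v=z_s$ therefore yields
$$\|B_s(z_t-z_s)\|^2\le8\sum_{s\le n<\min(t,\nu)}z_s^T\Pi_nz_s+C\beta\rho\,Q(s,t).$$
The norm of $\Xi_{s,t}$ is at most $C\rho$ and at most $C\beta Q(s,t)$, so its square is at most $C\beta\rho\,Q(s,t)$. Hence
$$\|W_t-W_s\|^2\le16\sum_{s\le n<\min(t,\nu)}z_s^T\Pi_nz_s+C\beta\rho\,Q(s,t).$$
Among the windows with $s<0$, fewer than $2^\ell$ have nonzero displacement, and each displacement is at most $23\rho$. Summing over $s$ and using (14), we obtain
$$V_\ell\le C\rho^2+16X_\ell+C\beta\rho V.$$
Sum this over the large indices and use (13). Since $\beta\rho\Lambda_*\le c$, the terms containing $V$ can be absorbed on the left. Together with the small scales, this gives
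$$V\le C\Lambda_*(G+\rho^2\Lambda_*).\tag{15}$$

*Step 3: the whole epoch.* Each of the $T$ windows $[s,s+2T]$ with $-T\le s<0$ contains $[0,\nu]$. By (14), one of them has $Q\le2V$. Apply Lemma 4 to this window with $v=0$. By (12) and (15),
$$G/8+\|B_0z_\nu\|^2\le4\rho^2+C\beta\rho\Lambda_*(G+\rho^2\Lambda_*).$$
For $c$ small enough, this gives $G/16+\|B_0z_\nu\|^2\le5\rho^2$. Thus $G\le80\rho^2$ and $V\le C\rho^2\Lambda_*^2$. The bound on $\Xi$ for the same window now gives
$$\|W_\nu-W_0-B_0(z_\nu-z_0)\|\le C\beta\rho^2\Lambda_*^2\le\rho/2.$$
Consequently $\|W_\nu-W_0\|\le(\sqrt5+2+\tfrac12)\rho<5\rho$.

Take $\nu=\tau$. Since $\|z_n\|>\rho/2$ for $n<\tau$, (13) gives
$$p\tau\rho^2/4\le Y\le1282\rho^2\Lambda_*,$$
so $\tau<T$. The only remaining alternative is $\|z_\tau\|\le\rho/2$. Finally, (12) gives $\sum_{n<\tau}\theta_n\le28G/\rho^2\le2240$. ∎

*Proof of Proposition 1.* Once $z_n=0$, the iteration is stationary. So we may assume $R>0$. Put $\rho_k=2^{-k}R$ and $\delta_k=2^{-k-2}\delta$. Let $t_0=0$, and let $t_{k+1}$ be the first $n\ge t_k$ with $\|z_n\|\le\rho_{k+1}$.

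We apply Lemma 5 successively at the stopping times $t_k$, conditionally on the past, with parameters $\rho_k$ and $\delta_k$. Its smallness condition holds because
$$\rho_k\log^2\frac{eq}{p\delta_k}\le2^{-k}(k+3)^2R\Lambda_*^2\le9R\Lambda_*^2.$$
Its condition on the starting point holds because the earlier epochs move the iterate by at most $\sum_j5\rho_j\le10R\le1/(16\beta)$. Thus all epochs succeed with probability at least $1-\delta/2$.

On this event, $\|W_n-W_{t_k}\|\le10\rho_k$ for all $n\ge t_k$. This proves convergence and the first bound in (7). To obtain (8), sum the last estimate of Lemma 5 over the epochs. Replacing $B(W_{t_k})$ by $B(W_0)$ in epoch $k$ costs at most $C\beta R\rho_k$, and these costs sum to at most $C\beta R^2$.

Each $\theta_n$ lies in $[0,1]$ and has conditional mean at least $p$. By Lemma 1(b), outside a further event of probability $\delta/2$,
$$pn\le2\sum_{j<n}\theta_j+2\log(2/\delta)\qquad\text{for all }n.$$
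If $t_k\le n<t_{k+1}$, this gives $pn\le4480(k+1)+2\log(2/\delta)$. Hence
$$\|z_n\|^2\le81\cdot4^{-k}R^2\le C\delta^{-1}e^{-pn/4480}R^2.$$
If $n$ belongs to no epoch, then $n\ge t_k$ for all $k$, and $z_n=0$. ∎

## Appendix B. Proof of Theorem 2

We construct an activation whose values at the inputs nearly cancel for every weight vector, while its derivatives excite every direction of $\mathbb R^N$. The inputs are indexed by $i=0,\dots,N-1$.

*Step 1: sign patterns.* Choose $K=2^J\in[2N,4N)$. For $1\le j\le J$, divide $\{0,\dots,K-1\}$ into consecutive intervals of length $2^j$. Let $\psi_{j,l}$ be the Haar vector equal to $1$ on the first half of the $l$-th interval, $-1$ on its second half, and $0$ elsewhere.

For each $j$ and each row $(\omega_l)$ of a $K\times K$ Hadamard matrix, form the pattern $\chi=\sum_{l\le K/2^j}\omega_l\psi_{j,l}$ and give it the weight $\kappa=2^j$. Add $K$ copies of the all-ones pattern, with weight $\kappa=K$. This gives $K(J+1)$ patterns in $\{\pm1\}^K$.

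The sum of a pattern over any interval is at most its weight in absolute value. The Hadamard columns are orthogonal, and the Haar vectors together with the constant vector form an orthogonal basis. Therefore
$$\sum_{(\chi,\kappa)}\kappa^{-1}\chi\chi^T=KI.\tag{16}$$

*Step 2: the activation.* Let $\gamma=1/(K^2(J+1))$. The condition $\varepsilon\le cN^{-5}$ ensures $\varepsilon\le\gamma^2$. Divide $[0,1]$ into $K(J+1)$ blocks, one for each pattern. Divide each block into $K$ cells of length $\gamma$. On the $i$-th cell of the block of $(\chi,\kappa)$, set
$$\phi(t)=\frac\varepsilon\kappa\,\chi_i\sin^2\frac{\pi\nu t}\gamma,\qquad \nu=\big\lceil\gamma\sqrt{\kappa/\varepsilon}\,\big\rceil.$$
Set $\phi=0$ outside $[0,1]$.

Both $\phi$ and $\phi'$ vanish at the cell boundaries, and $\sqrt{\kappa/\varepsilon}\le\nu/\gamma\le2\sqrt{\kappa/\varepsilon}$. So $|\phi|\le\varepsilon/2$, $|\phi'|\le2\pi\sqrt\varepsilon$, and $\phi'$ is $8\pi^2$-Lipschitz.

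Define $\sigma_0(x)=\phi(\log x)$ for $x>0$ and $\sigma_0(x)=0$ otherwise. It is supported in $[1,e]$. We have $|\sigma_0|\le\varepsilon/2$ and $|\sigma_0'|\le C\sqrt\varepsilon$, and $\sigma_0'$ is $C$-Lipschitz.

*Step 3: the least eigenvalue.* Let $H^0$ be the Gram matrix of $\sigma_0$ at the parallel inputs $e^{i\gamma}(1,0)$. Restrict the first Gaussian coordinate to $[1,e]$ and write it as $e^t$. For a unit vector $v$, this gives
$$v^TH^0v\ge c\int_0^1\Big(\sum_iv_i\phi'(t+i\gamma)\Big)^2dt.$$
Suppose $t$ lies in cell $o$ of the block of $(\chi,\kappa)$, with $0\le o\le K-N$. Then the sum equals
$$\frac{\pi\varepsilon\nu}{\kappa\gamma}\sin\frac{2\pi\nu t}\gamma\ \sum_iv_i\chi_{o+i}.$$
The integral of its square over the cell is at least $\gamma\varepsilon\kappa^{-1}(\sum_iv_i\chi_{o+i})^2$. Sum over the blocks using (16), and then over the values of $o$, of which there are at least $K/2$. The result is
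$$\lambda_{\min}(H^0)\ge c\gamma\varepsilon K^2/2\ge c\varepsilon/\log(2N).\tag{17}$$

*Step 4: cancellation at non-parallel inputs.* For small $\eta>0$, take $x_i=e^{i\gamma}(1,\eta^{i+1})$. These inputs are pairwise non-parallel and have norm at most $2$. We claim that, for all sufficiently small $\eta$,
$$\Big|\sum_i\sigma_0(w^Tx_i)\Big|\le4\varepsilon\qquad\text{for every }w=(w^{(1)},w^{(2)})\in\mathbb R^2.\tag{18}$$
Put $\xi_i=w^{(2)}\eta^{i+1}$. Let $i_0$ be the first index with $|\xi_i|\le\sqrt\eta$, or $N$ if there is none. We split the sum into three parts.

- For $i\ge i_0$, replacing $\xi_i$ by zero changes the sum by at most $CN\sqrt\eta$. The new sum vanishes if $w^{(1)}\le0$. Otherwise it is $\sum_{i\ge i_0}\phi(\log w^{(1)}+i\gamma)$. Its arguments meet at most two blocks, and within a block the sine factor does not depend on $i$. Each block contributes at most $(\varepsilon/\kappa)\kappa=\varepsilon$.
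- The index $i_0-1$, if present, contributes at most $\varepsilon/2$.
- For $i\le i_0-2$ we have $|\xi_i|>\eta^{-1/2}$. Any two such $\xi_i$ differ by more than $(1-\eta)\eta^{-1/2}>e$. A nonzero term requires $w^{(1)}+\xi_i\in[0,e]$. So at most one term is nonzero, and it contributes at most $\varepsilon/2$.

The total is at most $3\varepsilon+CN\sqrt\eta$, which proves (18).

*Step 5: smoothing.* Let $\sigma$ be the convolution of $\sigma_0$ with a centered Gaussian of small variance. It is entire. On the real line it is bounded and nonconstant, so it is not a polynomial. It inherits the bounds and Lipschitz constants of $\sigma_0$ and $\sigma_0'$.

As the variance tends to zero, $\sigma\to\sigma_0$ and $\sigma'\to\sigma_0'$ uniformly. If also $\eta\to0$, then $H\to H^0$ by dominated convergence. By (17) and (18), we can choose both parameters so that
$$\frac{c\varepsilon}{\log(2N)}\le\lambda\le h\le C\varepsilon,\qquad \sup_w\Big|\sum_i\sigma(w^Tx_i)\Big|\le5\varepsilon.$$
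Then $\sum_iu(W,x_i)\le5\varepsilon\sqrt m$ for every $W$. The width condition of the theorem implies $m\le N^2/(100\varepsilon^2)$, so $\sum_i(1-u(W,x_i))\ge N/2$. Cauchy–Schwarz gives $L(W)\ge N/8$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

Put $\varphi=H^{-1/2}f$ and $K=\lceil C\log(e+N/\lambda)\rceil\ge2$, with $C$ sufficiently large. Let
$$\mathcal Q=[-1-2K^{-2},\,1+2K^{-2}]^d.$$
Assumption 3 gives $\lambda\le h\le C$. Lemma 6 below shows that, on $\mathcal Q$,
$$\|\varphi\|+\|D\varphi\|\le CK^d,\qquad \operatorname{Lip}(D\varphi)\le CK^{d+2}.\tag{19}$$

*Proof of Theorem 3.* Choose a $C^2$ map $\psi:\mathbb R\to[-1-2K^{-2},1+2K^{-2}]$ that is the identity on $[-1-K^{-2},1+K^{-2}]$, with $|\psi'|\le1$ and $|\psi''|\le CK^2$. Run (2) with $f$ replaced by $f\circ\psi$, where $\psi$ acts on each coordinate. This changes neither $H$ nor the initial residual.

By (19) and $K\le C\Lambda$, the derivative of the clipped map $z$ is globally $\beta$-Lipschitz with $\beta=C\Lambda^{d+2}/\sqrt m$. Lemma 1(a) with $\kappa=CK^{2d}$ gives the spectral hypothesis of Proposition 1 with probability at least $1-\delta/3$.

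At initialization, the vectors $a_r\varphi(w_r)$ are independent, centered and bounded by $CK^d$. By the bounded differences inequality, with probability at least $1-\delta/3$,
$$R\le\Gamma+CK^d\sqrt{\log(2/\delta)}\le\bar R:=C(1+\Gamma)\Lambda^{d+1/2}.$$
By (5), $\Lambda_*\le C\Lambda$. The width condition gives $\beta\bar R\Lambda_*^2\le c$. So Proposition 1 applies with $\delta/3$, and yields convergence and (6) for the clipped loss.

It remains to show that the clipping is inactive. By (19), the block of $B(W_0)$ belonging to one neuron has norm at most $CK^d/\sqrt m$. The first bound in (7) gives $\|z_n-z_0\|\le15R$. By (8), the distance of each neuron from its initial value is therefore always at most
$$\frac{C\Lambda^d\bar R}{\sqrt m}+C\beta\bar R^2\Lambda^2\le\frac{C(1+\Gamma)^2\Lambda^{3d+5}}{\sqrt m}\le K^{-2}.$$
At every iterate, the clipped and original residuals thus have the same value and the same derivative. Hence the iterates solve (1) for the original loss, and (6) holds for that loss. ∎

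*Proof of Corollary 1.* We first bound $\lambda$ from below. There is a unit vector $\omega$ with $|\omega^T(t_i-t_j)|\ge cs/N^2$ for all $i\ne j$. Indeed, for small $c$, a uniformly random unit vector fails for a given pair with probability at most $N^{-2}$.

Put $X=e^{2\omega_0}$ and $\xi_i=e^{-2\omega^Tt_i}$. The $\xi_i$ lie in $[c,C]$ and are separated by at least $cs/N^2$. We have
$$\sigma(w^Tx_i)=\frac{X-\xi_i}{X+\xi_i},\qquad \partial_{\omega_0}=2X\partial_X.$$
Consequently $\partial_{\omega_0}f_i=P_i(X)/(X+\xi_i)^{n_i}$ for a polynomial $P_i$ of degree less than $n_i$. At boundary points, $n_i=2$ and $P_i(-\xi_i)=-4\xi_i^2$. At interior points, $n_i=4$ and $P_i(-\xi_i)=-96\xi_i^4$.

Given a unit vector $v$, choose $i$ with $|v_i|\ge N^{-1/2}$. The polynomial
$$U(X)=\prod_j(X+\xi_j)^{n_j}\cdot\partial_{\omega_0}(v^Tf)$$
has degree at most $4N$, and $|U(-\xi_i)|\ge cN^{-1/2}(cs/N^2)^{4N}$. Chebyshev's bound on the growth of a polynomial outside an interval gives $|U(-\xi_i)|\le C^N\max_{[e^{-2},e^2]}|U|$. The product in $U$ is at most $C^N$ on that interval. Therefore
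$$\max_{[-1,1]^d}\|\nabla(v^Tf)\|\ge\Big(\frac s{2N}\Big)^{CN}.$$
By continuity $v^THv>0$, so $\lambda>0$.

Now take $v$ to be an eigenvector for $\lambda$. Then $v^Tf=\sqrt\lambda\,v^T\varphi$. By (19), the left side above is at most $C\sqrt\lambda K^d\le C(N\lambda)^{1/4}$. Hence
$$\Lambda\le C\big(N\log(2N/s)+\log(1/\delta)\big).$$
Since $y=\int f\,d\mu$, (19) also gives $\Gamma=\|\int\varphi\,d\mu\|\le C\Lambda^d$. Theorem 3 now applies at the stated width.

Finally, $N=\operatorname{tr}\mathbb E[D\varphi D\varphi^T]\le CK^{2d}$, which gives the lower bound on $N/\lambda$. ∎

### C.1 A lemma for the proof of Theorem 3

**Lemma 6.** *Under Assumptions 2 and 3, the bounds (19) hold on $\mathcal Q$.*

*Proof.* Fix a unit vector $v$ and a coordinate $j$, and let $F=\partial_j(v^T\varphi)$. By the definition of $H$, $\mathbb EF^2\le1$ under the uniform law on $[-1,1]^d$.

By Cauchy's estimate, $|F|\le C\sqrt{N/\lambda}$ on a fixed product of Bernstein ellipses about $[-2,2]$. The Chebyshev coefficients of $F$ therefore decay geometrically. Truncating at degree $K$ in each variable gives a polynomial $U$ with
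$$\|F-U\|_{C^1([-2,2]^d)}\le C\sqrt{N/\lambda}\,e^{-cK}\le1.$$
In particular, $\mathbb EU^2\le4$.

The orthonormal Legendre polynomial of degree $l$ is bounded by $\sqrt{2l+1}$ on $[-1,1]$. Expanding $U$ in the product basis and using Cauchy–Schwarz gives $|U|\le2(K+1)^d$ on $[-1,1]^d$.

The Chebyshev polynomial of degree $K$ is at most $e^2$ at $1+2K^{-2}$. Applying Chebyshev's growth bound in each variable gives $|U|\le CK^d$ on $\mathcal Q$. Markov's polynomial inequality then gives $\|\nabla U\|\le CK^{d+2}$ there.

The same bounds hold for $F$, uniformly in $v$ and $j$. This proves the two bounds on $D\varphi$. The bound on $\varphi$ follows because $\varphi(0)=0$. ∎
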